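# A Fourth-Power Law for Noiseless Privacy: Dependent Data and Compromised Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Grining and Klonowski state that a sum of $n$ bounded, locally dependent records with linear variance is noiselessly private with $\epsilon+\delta=O(n^{-1/4})$, even if the adversary knows a fraction $\gamma$ of the records. The exponent comes from a lossy step in a normal approximation, so one expects that it can be raised to $1/2$. We show that it cannot, when privacy means protecting the value of a record.

An adversary who chooses the compromised users can recover the whole database. We therefore let each user be compromised independently with a fixed probability $\gamma$, and write $L_i$ for the average total variation leakage about user $i$. For bounded data with a bounded-degree dependency graph and linear variance, noise of constant size guarantees $\sum_i L_i^4=O(1)$. Conversely, whenever $\sum_i\lambda_i^4\le1$, there are such data, of degree $O(1/\gamma)$, on which every mechanism with error $o(\sqrt n)$ has $L_i=\Omega(\lambda_i)$ for all $i$. In the worst case the $k$-th most exposed user thus leaks $\Theta(k^{-1/4})$. The examples use high-precision records and depend on $\gamma$.

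**Keywords:** data aggregation, noiseless privacy, dependent data, lower bounds

## 1. Introduction

Suppose that $n$ users each keep one number, and that each number is correlated with only a few others. Some of the records have been stolen. The data owner now publishes the total. How much does the thief learn about the remaining users?

For independent fair bits, the total moves his belief about any one bit by about $n^{-1/2}$. This is the idea behind the *noiseless privacy* of Bhaskar et al. [2]. Grining and Klonowski [8] extended it to data with dependency neighborhoods of size $D$ and an adversary who knows $\gamma n$ records. For fixed $D$ and $\gamma$, bounded records and linear variance, their Theorem 5 states
$$\epsilon=O\big(\sqrt{\ln n/n}\big),\qquad \delta=O(n^{-1/4}).$$

The fourth root appears when a Wasserstein bound is converted into a Kolmogorov bound. That loss is avoidable, since normal approximation holds at rate $n^{-1/2}$ for dependency graphs [4]. It is natural to guess that the same rate holds for privacy, perhaps after adding a little noise.

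The guess is wrong, because local dependence does not survive conditioning on the stolen records. Against a chosen set of compromised users there is no guarantee at all. Against a random set, $n^{-1/4}$ is exactly the right worst-case order for the average user, for a reason unrelated to normal approximation. Individual users can fare much worse, and we determine how many of them and by how much.

### 1.1 Results and organization of the paper

We use the definition from [2], which compares two values of a record. Appendix B discusses the add/remove formulation given in [8]. In the last three results below, users are compromised independently with probability $\gamma$.

- There are locally dependent data for which $\gamma n$ chosen records, together with any estimate of the sum with error $o(\sqrt n)$, reveal all other records with high probability (Theorem 1).
- For a bounded-degree dependency graph and linear variance, constant noise gives $\sum_iL_i^4=O(1)$. For arbitrary bounded data it gives $O(\ln^2n)$ (Theorem 2).
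- **Main result.** Up to a constant factor, every leakage profile allowed by this inequality can be forced, with $D=O(1/\gamma)$, on all mechanisms of error at most $c\sqrt n$ (Theorem 3).
- The average leakage of order $n^{-1/4}$ can concern the very bits being counted, although these are i.i.d. fair bits (Theorem 4).

Section 2 gives the model and Sections 3–5 give the results. Section 6 discusses earlier work and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Model

### 2.1 Modeling the data

User $i\in[n]$ holds a record $X_i\in[0,1]$, and $S=\sum_iX_i$. We write $X_A=(X_i)_{i\in A}$.

**Definition 1.** A graph on $[n]$ is a *dependency graph* if $X_A$ and $X_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Let $N(i)$ consist of $i$ and its neighbors. The data are *$(D,\nu)$-local* if they have a dependency graph with all $|N(i)|\le D$, and $\operatorname{Var}S\ge\nu n$.

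The dependency neighborhoods of [8] require independence only when $A$ is a singleton. All our examples therefore belong to the model of [8].

A *mechanism* is a randomized map from $X$ to a real number $Y$. It may depend on $\gamma$ and on the distribution of $X$. Its *error* is $\|Y-S\|_2=(E(Y-S)^2)^{1/2}$.

### 2.2 Adversarial model

The adversary knows the distribution of $X$, a set $\Gamma$ of compromised users, and their records. His *view* is $\mathcal F=\sigma(\Gamma,X_\Gamma)$. Except in Section 3, each user belongs to $\Gamma$ with probability $\gamma\in(0,1)$, independently of everything else.

**Definition 2.** The *leakage* about user $i$ is
$$L_i=E\,d_{TV}\big(\mathcal L(Y\mid\mathcal F,X_i),\ \mathcal L(Y\mid\mathcal F)\big).$$
For a bit $x_i$ determined by $X_i$, define $L(x_i)$ in the same way, with $x_i$ in place of $X_i$.

Leakage counts only what the release adds to the view. For a bit,
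$$L(x_i)=E\,\big|\Pr(x_i=1\mid\mathcal F,Y)-\Pr(x_i=1\mid\mathcal F)\big|\le L_i.$$

Noiseless privacy with parameters $(\epsilon,\delta)$ asks that
$$\Pr(Y\in B\mid\mathcal F,X_i=a)\le e^\epsilon\Pr(Y\in B\mid\mathcal F,X_i=a')+\delta$$
for all Borel sets $B$ and possible values $a,a'$. If this holds outside a set of views of probability $\delta'$, then $L_i\le\epsilon+\delta+\delta'$. Lower bounds on leakage are thus lower bounds on these parameters.

Let $g$ be a function of the view and $X_i$, and let $|g|,|f|\le1$. Conditioning on $(\mathcal F,X_i)$ gives
$$E\,|\operatorname{Cov}(g,f(Y)\mid\mathcal F)|\le2L_i.\tag{1}$$
The same holds with $L(x_i)$ if $g$ uses $X_i$ only through $x_i$.

## 3. Adversary with Chosen Auxiliary Information

We begin with a simple example that explains why we take $\Gamma$ to be random.

**Theorem 1.** *For every $\gamma\in(0,1)$ and all large $n$ there are $(O(1/\gamma),1/20)$-local data and a fixed set $\Gamma$ of at most $\gamma n$ users with the following properties. Given $X_\Gamma$, each other record is a fair bit. Given also the output of any mechanism with error $o(\sqrt n)$, all records can be recovered with probability $1-o(1)$.*

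*Proof.* Split the users into consecutive groups of size $\lceil1/\gamma\rceil$ or $\lceil1/\gamma\rceil+1$, and compromise one user in each group. The other $m\ge n/2$ users hold independent fair bits $x_1,\dots,x_m$, in order. Each compromised user holds a number in $[0,1/n]$ that encodes $x_j\oplus x_{j+1}$ for all $j<m$ in his group. Joining users in equal or consecutive groups gives a dependency graph, and $\operatorname{Var}S=(1+o(1))m/4$.

The view determines $x$ exactly up to complementing all bits. The two resulting candidates for $S$ differ by $|m-2\sum_jx_j|$. By the central limit theorem this exceeds $2|Y-S|$ with probability $1-o(1)$, and then the candidate nearer to $Y$ is correct. ∎

## 4. Upper Bound for Locally Dependent Data

Some noise is needed even for independent records. If $X_i=(1/2+2^{-i-1})x_i$ for fair bits $x_i$, then the exact sum reveals every bit. Noise of constant size is enough for the following bound.

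**Theorem 2.** *Let $\gamma\in(0,1)$ and $Y=S+\xi$, where $\xi$ is independent noise.*

*(a) For all $D,\nu$ there is a centered $\xi$ of variance $12D^4/\nu^2$ such that all $(D,\nu)$-local data satisfy*
$$\sum_{i=1}^nL_i^4\le C(D,\nu,\gamma).$$

*(b) If $\xi$ is standard normal, then all data in $[0,1]^n$ satisfy $\sum_iL_i^4\le\frac{1-\gamma}{4\gamma}\ln^2(n+1)$.*

The fourth power combines two squares. One comes from Pinsker's inequality. The other comes from a standard inequality for influences [13].

**Fact 1.** *For every real function $\Phi$ on subsets of $[n]$,*
$$\sum_i\big(E[\Phi(\Gamma\cup\{i\})-\Phi(\Gamma)]\big)^2\le\frac{1-\gamma}{\gamma}\,E\,\Phi(\Gamma)^2.$$

Indeed, the variables $\chi_i=(1_{i\in\Gamma}-\gamma)/\sqrt{\gamma(1-\gamma)}$ are orthonormal, and the $i$-th expectation equals $\sqrt{(1-\gamma)/\gamma}\,E[\Phi\chi_i]$. So this is Bessel's inequality.

We apply Fact 1 to the mutual information $\Phi(A)=I(Y;X_A)$. To remove the logarithm in part (a), we show that the sum stays spread out given the view, even though the conditioned data need not be locally dependent.

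**Lemma 1.** *For $(D,\nu)$-local data and $0<|t|\le\nu/D^2$,*
$$E\,\big|E[e^{\mathrm itS}\mid\mathcal F]\big|^2\le\frac{4D^3(1-\gamma)^{-2D}}{\nu^2\,nt^2}.$$

Lemma 1 and Theorem 2 are proved in Appendix A.1.

## 5. Lower Bounds for Locally Dependent Data

In this section and its proofs, $c,C>0$ denote constants that depend only on $\gamma$ and may change from line to line. The number $n$ is sufficiently large in terms of $\gamma$.

**Theorem 3.** *Let $\gamma\in(0,1)$, and let $\lambda_1,\dots,\lambda_n\ge0$ satisfy $\sum_i\lambda_i^4\le1$. There are $(O(1/\gamma),1/20)$-local data such that every mechanism with error at most $c\sqrt n$ has*
$$L_i\ge c\lambda_i\qquad\text{for all } i.$$

The range of errors is optimal up to a constant, since publishing $ES$ has error $O(\sqrt n)$ and leaks nothing.

**Example 1.** Take $\lambda_i=k^{-1/4}$ for $k$ users and $\lambda_i=0$ for the rest. Each of the $k$ users leaks $\Omega(k^{-1/4})$. By Theorem 2(a), constant noise keeps the $k$-th largest leakage at $O(k^{-1/4})$. The case $k=1$ rules out any vanishing guarantee that covers all users. The case $k=n$ shows that the exponent $1/4$ cannot be improved even for the best protected user.

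In Theorem 3 the leaked information sits in low-order digits of the records. The next theorem shows that it can also concern the leading bit.

**Theorem 4.** *Let $\gamma\in(0,1)$. There are $(O(1/\gamma),1/20)$-local data $X_i=x_i/2+\tau_i$, with i.i.d. fair bits $x_i$ and $0\le\tau_i\le1/(4n)$, such that every mechanism with error at most $c\sqrt n$ has*
$$\frac1n\sum_iL(x_i)\ge c\,n^{-1/4}.$$

Both proofs use one construction, which lets local data behave like globally correlated data once enough users are compromised. We recall three facts.

**Fact 2** (from [3]). *There is $\alpha\in(0,1]$ such that, for every large even $N$, some 3-regular graph on $N$ nodes has the following property: every set of $k\le N/2$ nodes has at least $\alpha k$ outside neighbors.*

**Fact 3** (Shamir [17]). *Over a large enough finite field, a secret can be split into any given number of shares so that any $\ell$ shares determine it, while any fewer are jointly uniform whatever the secret is.*

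**Fact 4** (Kolmogorov–Rogozin [16]). *If each of $k$ independent integer-valued variables has all atoms at most $1-p$, then their sum has all atoms $O(1/\sqrt{pk})$.*

Let $r\ge2$ be the least integer such that $q=(1-\gamma)^{r-1}$ satisfies $9q^\alpha\le1/300$. Then $r=O(1/\gamma)$. Split the users into $N=2\lfloor n/(2r)\rfloor$ groups of size $r$ or $r+1$, and place the groups at the nodes of the graph from Fact 2. Join two users if their groups are equal or adjacent. This will be the dependency graph, so $D\le4(r+1)$.

Fix one group and call it the *hub*. A group is *live* if it contains a compromised user, and *dead* otherwise. Let $\mathcal A$ be the connected component of the hub among the live groups, with $\mathcal A=\emptyset$ if the hub is dead. Among the users in these groups, let $A$ be the compromised ones and $U$ the others.

**Lemma 2.** *Let $x_1,\dots,x_n$ be independent fair bits. Let $(W_i,Z_i)_{i\le n}$ have any joint distribution, independent of $x$, with $W_i$ in a finite abelian group or the circle, and $Z_i\in\mathbb Z_p$. Using fresh randomness one can build $(4(r+1),1/20)$-local records $X_i=x_i/2+\tau_i$, with $0\le\tau_i\le1/(4n)$, such that the following holds for every fixed $\Gamma$. The records $X_\Gamma$ determine*
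$$V=\big(x_\Gamma,\ (W_i)_{i\in A},\ (x_i+Z_i)_{i\in A\cup U}\big),$$
*and they are a function of $V$ and of randomness independent of all previously generated variables.*

**Lemma 3.** *Let $m_1,\dots,m_n$ be positive integers with $\sum_im_i^2\le4n$, and let $J=\sum_{i\in A}m_i$. There are integers $\mu>R$ with $2\sqrt n\le R\le C\sqrt n$, and events $\mathcal E_1,\dots,\mathcal E_n$ determined by $\Gamma$, such that:*

1. *on $\mathcal E_i$ we have $i\in U$, $|U|\ge cn$ and $|J-\mu|\le R$;*
2. *$\Pr(\mathcal E_i)\ge(1-\gamma)/2$;*
3. *$\Pr(\mathcal E_i,\ J=j)\le C/\sqrt n$ for every $j$.*

The idea behind Theorem 3 is as follows. Given the view, a hidden sign $b$ shifts the sum by order $\sqrt n$. We prepare order $\sqrt n$ weak hints about $b$ and share them with consecutive thresholds near $\mu$. By Lemma 3, with constant probability the adversary can open some hints but not all. One more record then opens further hints, so that record is correlated with the sum.

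For Theorem 4 we instead hide a Gaussian vector of which the view leaves about $\sqrt n$ dimensions undetermined. Random directions in such a space have correlation about $n^{-1/4}$. The proofs are in Appendices A.2–A.5.

**Observation 1.** The examples have to be tuned to $\gamma$. In the proof of Theorem 2(a), the derivative of $E\Phi(\Gamma)$ in $\gamma$ is $\sum_iE[\Phi(\Gamma\cup\{i\})-\Phi(\Gamma\setminus\{i\})]\ge2\sum_iL_i^2$. For that mechanism and fixed data, $\int_0^{\gamma_0}\sum_iL_i^2\,d\gamma$ is therefore bounded by a constant $C(D,\nu,\gamma_0)$ for every $\gamma_0<1$.

## 6. Previous and Related Work

Noiseless privacy is due to Bhaskar et al. [2]. Coupled-worlds privacy [1] and Pufferfish [10] generalize it. The closest work is [8], from which we take the combination of local dependence, compromised users and a small amount of added noise. Its argument for compromised users removes their contribution to the variance but does not condition on their records. Our lower bounds come from that conditioning. Sharper normal approximations for dependency graphs [4, 9] concern the unconditioned sum, so they do not affect these bounds.

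It is well known that correlations weaken privacy guarantees. Desfontaines et al. [6] identify definitional problems for partial knowledge of correlated data and propose a criterion that avoids them. Yang et al. [20] study adversaries who know a subset of correlated records, and Song et al. [18] calibrate noise to distances between conditional distributions. Ghosh and Kleinberg [7] bound what differentially private mechanisms reveal under positively affiliated or weakly correlated priors. Rezaei et al. [15] obtain hardness from a giant component in a contagion model, where the prior itself has long-range correlations. Our priors have none. We know of no earlier fourth-power bound on leakage, and of no earlier $n^{-1/4}$ lower bound in this setting.

Several of our tools are borrowed. Revealing a random subset of variables and applying the chain rule, as in Observation 1, is the pinning argument of [12, 14]. Lemma 1 adapts the Stein–Tikhomirov method [19]. Keys placed on edges, which cancel along connected sets, go back to Chaum [5] and resemble Kilian's randomization [11]. Releasing a secret gradually as shares accumulate is the idea of ramp secret sharing.

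## 7. Conclusions and Further Work

Against independently compromised users, and with neighborhoods of size a large constant times $1/\gamma$, the inequality $\sum_iL_i^4=O(1)$ is the strongest guarantee that an accurate sum can offer for local data, up to constants. The rate $n^{-1/4}$ of [8] is correct for the average user after adding constant noise. It cannot be improved, and it does not hold for every user.

Some questions remain open.

- The records in Theorem 3 have polynomially many bits, and those in Theorem 4 are real numbers. Does the same law hold when each record is a single bit?
- What is the optimal dependence on $D$ and $\gamma$? Our lower bounds do not cover small $\gamma D$.
- Does Theorem 2(a) hold when $\Gamma$ is uniform among sets of a fixed size?

## Appendix A. Technical Proofs

### A.1 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Put
$$S_j=\sum_{k\in N(j)}X_k,\qquad w_j=\frac{1_{\{N(j)\cap\Gamma=\emptyset\}}}{(1-\gamma)^{|N(j)|}},\qquad Q=\sum_jw_j(X_j-EX_j)e^{-\mathrm itS_j}.$$
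For any fixed $\Gamma$ with $w_j\ne0$, the record $X_j$ is independent of $(X_\Gamma,S-S_j)$. Hence $E[Qe^{\mathrm itS}\mid\mathcal F]=0$, that is,
$$EQ\cdot E[e^{\mathrm itS}\mid\mathcal F]=-E[(Q-EQ)e^{\mathrm itS}\mid\mathcal F].\tag{2}$$

We have $Ew_j=1$ and $\sum_j\operatorname{Cov}(X_j,S_j)=\operatorname{Var}S$. Taylor's formula gives $|EQ+\mathrm it\operatorname{Var}S|\le nD^2t^2/2$. Thus $|EQ|\ge\nu n|t|/2$ for $|t|\le\nu/D^2$.

The summands of $Q$ have modulus at most $(1-\gamma)^{-D}$. Two of them are independent if their indices are at graph distance more than 3. So $E|Q-EQ|^2\le nD^3(1-\gamma)^{-2D}$. Taking second moments in (2) proves the lemma. ∎

*Proof of Theorem 2.* Let $\Phi(A)=I(Y;X_A)$, in nats. By the chain rule, $\Phi(A\cup\{i\})-\Phi(A)=I(Y;X_i\mid X_A)$. Pinsker's and Jensen's inequalities give
$$2L_i^2\le E[\Phi(\Gamma\cup\{i\})-\Phi(\Gamma)].$$
By Fact 1,
$$\sum_iL_i^4\le\frac{1-\gamma}{4\gamma}\,E\,\Phi(\Gamma)^2.\tag{3}$$
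For standard normal noise, $\Phi\le\frac12\ln(1+\operatorname{Var}S)\le\ln(n+1)$. This proves (b).

For (a), let $t_0=\nu/D^2$ and give $\xi$ the Jackson density, proportional to $(\sin(t_0y/4)/y)^4$. Its variance is $12/t_0^2$, and its characteristic function vanishes outside $[-t_0,t_0]$. Let $p_A$ be the conditional density of $Y$ given $X_A$, and put $\Psi(A)=E\int p_A^2$. Plancherel's identity and Lemma 1 give
$$E\,\Psi(\Gamma)\le\frac1{2\pi}\int\min\Big(1,\frac{C}{nt^2}\Big)dt\le\frac{C'}{\sqrt n},$$
with constants depending on $D,\nu,\gamma$.

By Jensen's inequality, the differential entropy satisfies $h(Y\mid X_A)=-E\ln p_A(Y)\ge-\ln\Psi(A)$. Also $h(Y)\le\frac12\ln(2\pi e\operatorname{Var}Y)$, and $\operatorname{Var}Y\le Dn+12/t_0^2$. Hence $e^{\Phi(A)}\le C''\sqrt n\,\Psi(A)$. Since $\Phi\ge0$, we have $\Phi^2\le e^\Phi$, so the right side of (3) is bounded. ∎

### A.2 Proof of Lemma 2

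Regard $M=(W_1,\dots,W_n,Z_1,\dots,Z_n)$ as an element of the product group, and denote coordinates by square brackets. Give each node $v$ and each edge $e$ of the 3-regular graph an independent uniform key, $K_v$ or $K_e$, from this product group. User $i$ at node $v$ stores:

- $K_v-K_e$ for the three edges $e$ at $v$;
- $K_v[i]$;
- $x_j+K_v[n+j]$ for every user $j$ at $v$;
- $M-K_v$, if $v$ is the hub.

Let $\tau_i\in[0,1/(4n)]$ be an injective Borel encoding of this list. Then $X_i$ determines both $x_i$ and the list.

Each of the independent ingredients $x_j,K_v,K_e,M$ is used at a single node or at two adjacent nodes. The users who use it therefore form a clique, so we have a dependency graph. The standard deviation of $S$ is at least $(\sqrt n-1)/4$, which gives $\operatorname{Var}S\ge n/20$.

Fix $\Gamma$. Put $K'=K-M$ for the keys of nodes in $\mathcal A$ and of edges touching $\mathcal A$. Put $K'=K+(0,x)$ for all other keys. The new keys are independent and uniform, and they are independent of all variables generated before the keys.

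No edge joins $\mathcal A$ to a live node outside $\mathcal A$. The lists at such nodes are therefore functions of $K'$ alone. A compromised user $i$ at $v\in\mathcal A$ stores
$$K'_v-K'_e,\qquad W_i+K'_v[i],\qquad x_j+Z_j+K'_v[n+j],$$
and also $-K'_v$ if $v$ is the hub. So $X_\Gamma$ is a function of $(V,K')$. Conversely, starting from the hub one recovers $K'_v$ for every $v\in\mathcal A$, and then $V$. ∎

### A.3 Proof of Lemma 3

Call a component of live groups *giant* if it has more than $N/2$ groups, and *small* otherwise. Let $J^*$ be the sum of $m_i$ over compromised users in the giant, with $J^*=0$ if there is no giant. Groups are dead independently, each with probability at most $q$. This remains true given $i\notin\Gamma$.

**Membership in the giant.** At most $9^k$ connected sets of $k$ groups contain a given group, as one sees by traversing a spanning tree. By Fact 2, such a set is a small component with probability at most $q^{\alpha k}$. So for every group $v$,
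$$\Pr(v\text{ is not in a giant}\mid i\notin\Gamma)\le q+\sum_{k\ge1}(9q^\alpha)^k\le0.01.\tag{4}$$
The same bound holds without conditioning.

If there is no giant, then at least $\alpha N/4$ groups are dead. Indeed, either $N/4$ groups are dead, or some union of small components has between $N/4$ and $N/2$ groups, and all its outside neighbors are dead. Thus, even after one prescribed group is made dead, the probability of having no giant is at most
$$2^Nq^{\alpha N/4-1}\le q^{-1}2^{-N}.$$

**Variance.** Let $J^*_v$ be the value of $J^*$ after making $v$ dead. The Efron–Stein inequality gives $\operatorname{Var}J^*\le\sum_vE(J^*-J_v^*)^2$. The cases in which no giant remains contribute at most $Nq^{-1}2^{-N}(\sum_im_i)^2=o(1)$.

In the other cases,
$$0\le J^*-J^*_v\le m(v)+\sum_{\mathcal S}m(\mathcal S).$$
Here $m(\cdot)$ is the sum of $m_i$ over all users in the given groups, and $\mathcal S$ ranges over the at most three small components adjacent to $v$ once $v$ is dead.

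A connected set $\mathcal S$ of $k\le N/2$ groups can occur for at most $3k$ choices of $v$, each with probability at most $q^{\alpha k-1}$. Also $m(\mathcal S)^2\le(r+1)k\sum_{i\text{ in }\mathcal S}m_i^2$. Therefore
$$\operatorname{Var}J^*\le4(r+1)\Big(1+\sum_{k\ge1}3k^2\,9^kq^{\alpha k-1}\Big)\sum_im_i^2+o(1)\le Cn.$$

**The events.** Put $\mu=\lfloor EJ^*\rfloor$, which is at least $N/3$ by (4). By Chebyshev's inequality there is an integer $R\in[2\sqrt n,C\sqrt n]$ with $\Pr(|J^*-\mu|>R)\le(1-\gamma)/4$. Let $\mathcal E_i$ be the event that:

- $i\notin\Gamma$;
- the hub and the group of $i$ lie in the giant;
- $|J^*-\mu|\le R$;
- the giant contains at least $\gamma(1-\gamma)N/4$ uncompromised users.

On this event $J=J^*$, which gives item 1.

Now condition on the set of live groups, and suppose it contains a giant. The groups remain independent. Each live group is partly compromised with probability at least $\gamma(1-\gamma)$, and fully compromised with probability at least $\gamma^{r+1}$. So the last condition in $\mathcal E_i$ fails with conditional probability $o(1)$. Together with (4) this gives
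$$\Pr(\mathcal E_i)\ge(1-\gamma)(0.98-0.25)-o(1),$$
which proves item 2.

Under the same conditioning, $J^*$ is a sum of more than $N/2$ independent integers. Partial and full compromise give different values, so each summand has atoms at most $1-c$. Fact 4 gives item 3. ∎

### A.4 Proof of Theorem 3

**Truncation.** This step is shared with Theorem 4. For records from Lemma 2, put $S_0=\frac12\sum_j(x_j-\frac12)$. Let $T$ be a large constant, to be fixed later. Let $\tilde Y$ be $Y-n/4$ clipped to $[-T\sqrt n,T\sqrt n]$, and put $\zeta=\tilde Y-S_0$.

Clipping is 1-Lipschitz and moves $S_0$ by at most $S_0^2/(T\sqrt n)$. Also $\|S_0^2\|_2\le n$ and $|S-n/4-S_0|\le1/4$. So if the error of the mechanism is at most $\sqrt n/T$ and $n\ge T^2$, then
$$\|\zeta\|_2\le3\sqrt n/T.\tag{5}$$

**The data.** Let $m_i=1+\lfloor\lambda_i^2\sqrt n\rfloor$. Then $\sum_im_i^2\le4n$ and $m_i\le2\sqrt n$. Take $\mu,R,\mathcal E_i$ from Lemma 3, and put $\eta=n^{-1/2}$ and $\rho=n^{-1/4}/2$.

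Draw a fair sign $b$. Given $b$, draw independently:

- $Z_j\in\{0,1\}\subset\mathbb Z_3$ with $\Pr(Z_j=0\mid b)=(1+\eta b)/2$, for $j\in[n]$;
- hints $B_\ell\in\{\pm1\}$ with $E[B_\ell\mid b]=\rho b$, for $\mu-R<\ell\le\mu+2R$.

Share each $B_\ell$ with threshold $\ell$, using Fact 3 with fresh randomness, and assign $m_j$ of its shares to user $j$. Let $W_j$ be the list of shares assigned to $j$. Apply Lemma 2.

By Lemma 2 and Fact 3, the conditional law of $(b,x,Z,B)$ given $\mathcal F$ equals its conditional law given
$$\Gamma,\qquad x_\Gamma,\qquad(x_j+Z_j)_{j\in A\cup U},\qquad(B_\ell)_{\ell\le J}.\tag{6}$$

**A test function.** Fix $i$, and write $m=m_i$, $\mathcal E=\mathcal E_i$ and $u=m^{-1/2}$. On $\mathcal E$, adding $i$ to $\Gamma$ changes $A$ to $A\cup\{i\}$. So the view and $X_i$ determine
$$g=1_{\mathcal E}\,\sin\big(u(B_{J+1}+\dots+B_{J+m})\big).$$

We have $E[g\mid\Gamma,b]=1_{\mathcal E}\beta b$, where $\beta$ is the imaginary part of $(\cos u+\mathrm i\rho\sin u)^m$. This complex number has modulus at least $(1-\frac1{2m})^m\ge\frac12$. Its argument $m\arctan(\rho\tan u)$ lies between $\frac\pi4\rho\sqrt m$ and $\rho\sqrt m\tan1<\frac\pi2$. Hence
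$$\beta\ge\frac{\rho\sqrt m}4=\frac{\sqrt m}{8n^{1/4}}\ge\frac{\lambda_i}8.\tag{7}$$

By (6), $E[g\mid\mathcal F]=1_{\mathcal E}\beta E[b\mid\mathcal F]$. Thus $g-E[g\mid\mathcal F]=g_1+g_2$, where
$$g_1=g-1_{\mathcal E}\beta b,\qquad g_2=1_{\mathcal E}\beta\,(b-E[b\mid\mathcal F]).$$

**Correlation with the sum.** Since $x$ is independent of $(\Gamma,b,B)$, we have $E[g_1S_0]=0$.

Let $U_1=\{j\in U:x_j+Z_j=1\}$. By (6), $E[x_j\mid\mathcal F,b]$ equals $(1+\eta b)/2$ for $j\in U_1$, and does not depend on $b$ for other $j$. So
$$E[g_2S_0]=\frac{\beta\eta}4\,E\Big[1_{\mathcal E}\,|U_1|\,(b-E[b\mid\mathcal F])^2\Big].$$

The variables $1_{\mathcal E}$, $U_1$ and $E[b\mid\mathcal F]$ are functions of $(\Gamma,x,Z,B)$. Given $(\Gamma,x,Z,B)$, the square has mean at least $\operatorname{Var}(b\mid Z,B)$. The indicators of $x_j\ne Z_j$ are fair bits independent of $(\Gamma,Z,B)$. Hence the last expectation is at least
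$$\tfrac12E[1_{\mathcal E}|U|]\cdot E\operatorname{Var}(b\mid Z,B).$$

Let $p_\pm$ be the probability mass function of $(Z,B)$ given $b=\pm1$. Then $E\sqrt{\operatorname{Var}(b\mid Z,B)}=\sum\sqrt{p_+p_-}$, and this sum factors over coordinates. So
$$E\operatorname{Var}(b\mid Z,B)\ge(1-\eta^2)^n(1-\rho^2)^{3R}\ge c.$$
By Lemma 3 we conclude that
$$E[(g_1+g_2)S_0]\ge c_1\beta\sqrt n,\tag{8}$$
where $c_1>0$ depends only on $\gamma$.

**The mechanism cannot cancel this correlation.** By Cauchy–Schwarz, $|E[g_2\zeta]|\le\beta\|\zeta\|_2$.

For $g_1$, let $\mathcal H_j=\sigma(b,(B_\ell)_{\ell\le j})$ and $\zeta_j=E[\zeta\mid\mathcal H_j]$. Recall that $\Gamma$ is independent of $(\zeta,b,B)$. Fix a value of $\Gamma$ in $\mathcal E$ with $J=j$. Then $g_1$ is $\mathcal H_{j+m}$-measurable, has mean zero given $\mathcal H_j$, and has second moment at most 1. Therefore
$$|E[g_1\zeta\mid\Gamma]|\le\|\zeta_{j+m}-\zeta_j\|_2.$$
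Martingale increments are orthogonal, so $\sum_j\|\zeta_{j+m}-\zeta_j\|_2^2\le m\|\zeta\|_2^2$. Cauchy–Schwarz, item 3 of Lemma 3 and (7) now give
$$|E[g_1\zeta]|\le(Cm/\sqrt n)^{1/2}\,\|\zeta\|_2\le C\beta\|\zeta\|_2.$$

Combining these bounds with (1), (5) and (8), we get
$$2T\sqrt n\,L_i\ \ge\ E[(g_1+g_2)\tilde Y]\ \ge\ \beta\sqrt n\,(c_1-C/T).$$
Neither $c_1$ nor $C$ depends on $T$. Choose $T=2C/c_1$ and apply (7). ∎

### A.5 Proof of Theorem 4

**The data.** Apply Lemma 3 with all $m_i=1$, and put $d=\mu+2R$. The construction has parameters $a_j\in\mathbb R^d$ and $\phi_j\in[0,2\pi)$, which we fix below.

Draw $\theta\sim\mathcal N(0,I_d)$ and put $W_j=\langle a_j,\theta\rangle+\phi_j$. Given $\theta$, draw independent $Z_j\in\mathbb Z_2$ such that $\sigma_j=(-1)^{Z_j}$ has mean $\cos W_j$. Apply Lemma 2, encoding each real number $W_j$ injectively in the circle.

Put $s_j=(-1)^{x_j}$, so that $S_0=-\frac14\sum_js_j$. The signs $o_j=s_j\sigma_j$ are i.i.d., fair and independent of $(\theta,\sigma)$. By Lemma 2, the view amounts to $\Gamma$ and $(W_A,\sigma_A,o_{A\cup U},s_{\Gamma\setminus A})$.

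For fixed $\Gamma$, the conditional law of $(\theta,\sigma_U)$ given the view is therefore its law given $W_A$. The signs $s_j$ with $j\notin A\cup U$ are conditionally independent of $s_U$. So for $i\in U$,
$$\operatorname{Cov}(s_i,S_0\mid\mathcal F)=-\frac{o_i}4\sum_{j\in U}o_j\kappa_{ij},\qquad\kappa_{ij}=\operatorname{Cov}(\sigma_i,\sigma_j\mid W_A).$$
Khintchine's inequality for the signs $o_j$, followed by Cauchy–Schwarz, gives
$$E|\operatorname{Cov}(s_i,S_0\mid\mathcal F)|\ge\frac c{\sqrt n}\,E\Big[1_{\mathcal E_i}\sum_{j\in U}|\kappa_{ij}|\Big].\tag{9}$$

Let $\Pi$ be the projection onto the orthogonal complement of $\{a_j:j\in A\}$. Given $W_A$, the vector $W_U$ is Gaussian, with means $u_j=\langle a_j,E[\theta\mid W_A]\rangle+\phi_j$ and covariances $v_{ij}=\langle\Pi a_i,\Pi a_j\rangle$. For $j\ne i$, the Gaussian characteristic function yields
$$\kappa_{ij}=e^{-(v_{ii}+v_{jj})/2}\big[\sin u_i\sin u_j\sinh v_{ij}+\cos u_i\cos u_j(\cosh v_{ij}-1)\big].$$

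**Choice of parameters.** Draw all parameters independently, with $a_j\sim\mathcal N(0,I_d/R)$ and $\phi_j$ uniform. Fix a value of $\Gamma$ in $\mathcal E_i$ and a user $j\in U\setminus\{i\}$. Averaging over $\phi_i$ and $\phi_j$ gives
$$E_\phi|\kappa_{ij}|\ge|E_\phi[\kappa_{ij}\sin u_i\sin u_j]|\ge\tfrac14e^{-(v_{ii}+v_{jj})/2}\,|v_{ij}|.$$

Almost surely $\Pi$ has rank $k=d-J\in[R,3R]$. Given $\Pi$, the vectors $\Pi a_i$ and $\Pi a_j$ are independent $\mathcal N(0,I_k/R)$ vectors in its range. Their squared lengths lie in $[1/2,4]$ with probability $1-o(1)$. The angle between them is independent of the lengths, and its cosine has mean absolute value at least $c/\sqrt k$. Hence $E|\kappa_{ij}|\ge cn^{-1/4}$.

By (9) and Lemma 3, we can therefore fix the parameters so that
$$\sum_iE|\operatorname{Cov}(s_i,S_0\mid\mathcal F)|\ge c_2n^{5/4},\tag{10}$$
where $c_2>0$ depends only on $\gamma$.

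**Arbitrary mechanisms.** Take $\tilde Y$ and $\zeta$ as in (5). Apply Fact 1 to $\Phi(B)=\|E[\zeta\mid X_B]\|_2^2$, which is at most $\|\zeta\|_2^2$. Its $i$-th expected increment is $\Delta_i^2$, where
$$\Delta_i=\big\|E[\zeta\mid\mathcal F,X_i]-E[\zeta\mid\mathcal F]\big\|_2\ \ge\ E|\operatorname{Cov}(s_i,\zeta\mid\mathcal F)|.$$
Thus $\sum_i\Delta_i^4\le C\|\zeta\|_2^4$. Hölder's inequality and (5) give $\sum_i\Delta_i\le Cn^{5/4}/T$. By (1) and (10),
$$2T\sqrt n\sum_iL(x_i)\ge(c_2-C/T)\,n^{5/4}.$$
Choosing $T=2C/c_2$ completes the proof. ∎

## Appendix B. Comparison to the Add/Remove Definition

Grining and Klonowski present their model as that of [2]. Their formal definition, however, compares the output with and without a record, whereas [2] compares two values of the record. For dependent data these requirements differ.

Laplace noise of scale $1/\epsilon$ satisfies the add/remove requirement for every distribution. Theorems 3 and 4 are therefore not lower bounds for that requirement. Together with Theorem 1, they show how much can be learned about a record while it is satisfied.

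For the exact sum, the example in Theorem 1 also violates the add/remove guarantee of [8, Theorem 5], once the adversary uses the records he knows. Let $B$ consist of his two candidates for $S$. The full sum lies in $B$ with probability 1. If one uncompromised bit is removed, the sum lies in $B$ with probability $1/2+o(1)$. Hence $1\le e^\epsilon(1/2+o(1))+\delta$, so $\epsilon$ and $\delta$ cannot both tend to zero.
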